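\documentclass[sigconf]{acmart}
\setcopyright{none}
\renewcommand\footnotetextcopyrightpermission[1]{}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\begin{document}

\title{Collusion-Proof Connection Incentives in Cost Sharing with Public Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nodes with public budgets share the cost of a network that joins them to a source. A node's utility is the budget it has left if it is connected, and zero otherwise. Known mechanisms with budgets stop a single node from gaining by cutting its edges. We ask what can be achieved when any coalition may cut edges and exchange money. We consider mechanisms that work on all graphs, ignore unreachable nodes, and in every outcome collect exactly the cost through non-negative shares within the budgets. We give a polynomial-time randomized mechanism of this kind that is collusion-proof in expectation. Its expected social cost (the network cost plus the budgets left unserved) is at most twice the optimum. The factor 2 is optimal, and no deterministic mechanism attains any constant factor, even with unlimited computation and coalitions of two. We also find the best deterministic mechanism. Among the deterministic collusion-proof mechanisms that connect every node able to afford an edge to the network, one polynomial-time mechanism maximizes the total utility on every instance.
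\end{abstract}

\maketitle

\section{Introduction}
When villages build a power grid together, each of them controls the lines that end on its land. A village may withhold a line if this lowers its bill, and then everyone else faces a worse network. Zhang, Zhao, Zhang and Gu~\cite{ZZZG} studied this behavior for nodes with public budgets. Their saving-based cost sharing mechanism (SCSM) balances the budget, keeps each share affordable and gives no single node a reason to cut an edge. They wanted rich nodes to be willing to carry poor ones, and they asked which other mechanisms are possible.

The SCSM has three limitations. First, it sums over exponentially many coalitions, and its shares can be negative. Second, it connects a node only if that node can pay for its own edge, so one poor node can block arbitrarily rich nodes behind it. Third, it does not resist collusion. Let $a$ and $b$ be adjacent to the source, and let two customers be adjacent to both $a$ and $b$, with all costs 0 and all budgets 6. The SCSM gives $a$ and $b$ savings of 8 each. If each of them cuts its edge to a different customer, both get 9.

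Competing intermediaries thus gain by dividing the market. We determine how much efficiency is lost by preventing all such agreements.

\emph{Our contribution:} We study mechanisms that are defined on all instances and ignore the nodes that cannot reach the source. We call a mechanism \emph{admissible} if each of its outcomes satisfies budget balance, budget feasibility and positiveness. The \emph{social cost} of an outcome is the cost of its edges plus the budgets of its unconnected nodes.
\begin{enumerate}
\item We give a polynomial-time admissible randomized mechanism that is truthful, cost monotonic and collusion-proof in expectation. Its expected social cost is at most twice the optimum (Theorem~\ref{thm:main}).
\item No admissible mechanism that resists coalitions of two has a ratio below 2, and no deterministic one has a constant ratio (Theorem~\ref{thm:lower}).
\item We give a polynomial-time admissible deterministic mechanism that is collusion-proof and connects every node that the SCSM connects (Theorem~\ref{thm:ssm}). On every instance, it has the largest total savings among all admissible deterministic collusion-proof mechanisms that connect each node able to afford an edge to the network. None of these mechanisms gives positive savings to a node that ours leaves out (Theorem~\ref{thm:opt}).
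\end{enumerate}

The main difficulty in the first result is exact budget balance. Shares that resist collusion must sometimes add up to more than the cost of the network, and refunding the excess would restore the incentive to collude. We show that the resulting savings can be obtained exactly, node by node, as the expectation of a lottery over trees that each pay for themselves exactly.

\section{Related Work}
The closest work is~\cite{ZZZG}. Besides the SCSM, it gives a Shapley value mechanism for unlimited budgets. Zhang \textit{et al.}~\cite{ZZGZ} studied edge cutting with private valuations, where efficiency and budget balance are incompatible. Both papers consider deviations by one node.

One line of research treats minimum spanning trees axiomatically. Without budgets, the folk solution~\cite{BV07} and the obligation rules~\cite{TBMN} satisfy \emph{solidarity}: nobody gains when an edge becomes more expensive. We adopt this property. Our self-supporting sets are defined through the optimistic game of Berganti\~nos and Vidal-Puga~\cite{BV07b}. Budgets and revenues have been studied through the equilibria of network formation games~\cite{BV04} and through the core~\cite{ER}, on a graph that is taken as given.

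Another line uses approximation algorithms. Minimizing the social cost is the prize-collecting Steiner tree problem. Our growth procedure is a version of the primal-dual algorithm of Goemans and Williamson~\cite{GW} with halved prizes and a growing root (see also~\cite{JMP,FFFP}), and we use their pruning and degree counting argument. Jain and Vazirani~\cite{JV} derived cross-monotonic shares for Steiner trees from primal-dual growth, with budget balance up to a factor 2. Gupta \textit{et al.}~\cite{GKLRS} obtained a factor 3 for prize-collecting Steiner forests. Our Lemmas~\ref{lem:mono} and~\ref{lem:two} adapt the ideas of these papers. K\"onemann \textit{et al.}~\cite{KLSZ} showed that the factor 2 is necessary for cross-monotonic Steiner tree shares. Our lower bound assumes only that pairs cannot gain by cutting edges.

These methods balance the budget only approximately, whereas our mechanisms balance it exactly in every outcome. Writing a fractional solution as an exact lottery is a known route to truthfulness in expectation~\cite{LS}. Our decomposition must also make each outcome pay for itself within the budgets. The social cost objective is due to Roughgarden and Sundararajan~\cite{RS}. With private valuations, truthful mechanisms that recover the cost must lose a logarithmic factor~\cite{DMRS}, so public budgets are essential for our ratio. Without incentives, ratios below 2 are possible in polynomial time~\cite{ABHK}, so our lower bound is not a computational one.

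\section{The Model}
We use the setting of~\cite{ZZZG}. An \emph{instance} is a finite undirected graph $G=\langle V\cup\{s\},E\rangle$ with a source $s$, a cost $c_e\ge0$ for each edge and a public budget $B_i>0$ for each $i\in V$. Each node reports a subset of its adjacent edges, and an edge is available if neither endpoint withholds it. The source withholds nothing. Since a report profile is again an instance, we define mechanisms directly on instances. For a vector $z$ and a set $X$, we write $z(X)=\sum_{k\in X}z_k$. The instance induced by $S\cup\{s\}$ is $G[S]$, and $n=|V|$.

\begin{definition}
An \emph{outcome} $(g,f,x)$ consists of nodes $g\subseteq V$, edges $f\subseteq E$ such that $\langle g\cup\{s\},f\rangle$ is a connected graph, and shares $x\in\mathbb R^V$ that vanish outside $g$. A \emph{mechanism} assigns a lottery over outcomes to every instance, and this lottery depends only on the component of $s$. It is \emph{deterministic} if each lottery has a single outcome.
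\end{definition}

The first three properties of~\cite{ZZZG} that we need concern individual outcomes.

\begin{definition}
A mechanism is \textbf{admissible} if each of its outcomes satisfies \textbf{budget balance}, $x(V)=c(f)$, \textbf{budget feasibility}, $x_i\le B_i$ for all $i$, and \textbf{positiveness}, $x_i\ge0$ for all $i$.
\end{definition}

The \emph{savings} of node $i$ are $B_i-x_i$ if $i\in g$ and 0 otherwise. Each node maximizes its expected savings $U_i(G)$. In an admissible mechanism, $0\le U_i(G)\le B_i$. Members of a coalition can pay each other, so a coalition cares about its total savings.

\begin{definition}
A mechanism is \textbf{collusion-proof} if
$$\sum_{i\in Q}U_i(G')\le\sum_{i\in Q}U_i(G)$$
for every instance $G$, every $Q\subseteq V$, and every $G'$ obtained from $G$ by deleting edges that each have an endpoint in $Q$. It is \textbf{pairwise collusion-proof} if this holds for $|Q|\le2$, and \textbf{truthful} if it holds for $|Q|=1$.
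\end{definition}

Our mechanisms satisfy a stronger property. We write $G\preceq H$ if $H$ is obtained from $G$ by adding edges and lowering costs.

\begin{definition}
A mechanism satisfies \textbf{solidarity} if $G\preceq H$ implies $U_i(G)\le U_i(H)$ for all $i\in V$.
\end{definition}

Solidarity implies collusion-proofness. It also implies \textbf{cost monotonicity}, meaning that no node gains when one of its edges becomes more expensive. For deterministic mechanisms, our notions of truthfulness and cost monotonicity imply those of~\cite{ZZZG}, which compare the shares of a node that stays connected.

Finally, we measure efficiency by the social cost $c(f)+B(V\setminus g)$. Let $\mathrm{OPT}(G)$ be its minimum over all outcomes.

\begin{definition}
A mechanism has \textbf{ratio} $\alpha$ if its expected social cost is at most $\alpha\cdot\mathrm{OPT}(G)$ on every instance $G$.
\end{definition}

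Under budget balance, the expected social cost equals
\begin{equation}\label{eq:sc}
\sum_{i\in V}\bigl(B_i-U_i(G)\bigr).
\end{equation}

\section{Cost Sharing with Lotteries}
The mechanism has two stages. The first stage computes target savings $\sigma_i$ that can only increase when the graph improves. The second stage finds a lottery over balanced outcomes whose expected savings are exactly $\sigma$.

The first stage runs in continuous time. It keeps a forest $F$, a radius $d_i$ for every node including $s$, and a remaining budget $r_i$ for every $i\in V$. The components of $F$ are called \emph{clusters}. A cluster $K$ that does not contain $s$ is \emph{active} if $r(K)>0$ and \emph{dead} if $r(K)=0$. The active clusters and the cluster of $s$ are \emph{growing}.

\begin{algorithm}[htb]
\caption{Growth Procedure}\label{alg:grow}
\textbf{Input}: An instance $G$\\
\textbf{Output}: A forest $F$ and target savings $\sigma$
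\begin{algorithmic}[1]
\STATE Set $F=\emptyset$, $d=0$ and $r=B$;
\LOOP
\WHILE{an edge $(i,j)$ between two clusters has $d_i+d_j=c_{(i,j)}$}
\STATE Add one such edge to $F$;
\ENDWHILE
\IF{no cluster is active}
\STATE \textbf{return} $F$ and $\sigma=r$;
\ENDIF
\STATE Raise $d_i$ at rate 1 for each $i$ in a growing cluster, and lower $r_i$ at rate $2r_i/r(K)$ for each $i$ in an active cluster $K$, until the condition of line 3 holds or some active cluster has no budget left;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The clusters at time $t$ are those present after all mergers at time $t$. Each cluster spans a subtree of the final forest, and any two clusters, from any times, are disjoint or nested. We say that $i$ \emph{spends} what $r_i$ loses, and we write $y_i=B_i-\sigma_i$ for its total spending. An active cluster $K$ spends at rate 2. If it stays unchanged for a time $\tau$, every $r_i$ in it is multiplied by $1-2\tau/r(K)$, where $r(K)$ is taken at the start of that period.

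The \emph{load} of an edge $e$ at time $t$, denoted $\lambda_e(t)$, is the number of growing clusters that contain exactly one endpoint of $e$. While the endpoints are in different clusters, the sum of their radii grows at rate $\lambda_e(t)$. Hence
\begin{equation}\label{eq:load}
\int\lambda_e(t)\,dt\le c_e,\quad\text{with equality if } e\in F.
\end{equation}

At the end no cluster is active, so every node with $\sigma_i>0$ lies in the tree of $F$ that contains $s$. Root this tree at $s$. For a node $v\ne s$ in it, let $D_v$ consist of $v$ and its descendants, and let
$$\rho_v=\max_{w\in D_v}\sigma_w/B_w .$$
A \emph{block with top $v$} is a subset $Z\subseteq D_v$ that contains $v$ and is connected in $F$. Let $C(Z)$ be the total cost of the edges from the nodes of $Z$ to their parents, and let $W(Z)=B(Z)-C(Z)$. The block is \emph{good} if $W(Z)>0$ and
$$\rho_v\le q(Z)\le1,\qquad\text{where } q(Z)=\sigma(Z)/W(Z).$$
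A good block will be built with probability $q(Z)$ and paid for by its own members. Lemma~\ref{lem:block} shows that the good blocks needed in Algorithm~\ref{alg:lbm} exist.

\begin{algorithm}[htb]
\caption{Lottery-based Mechanism (LBM)}\label{alg:lbm}
\textbf{Input}: An instance $G$\\
\textbf{Output}: An outcome $(g,f,x)$
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:grow} on the component of $s$;
\WHILE{some $v$ with $\rho_v>0$ is in no chosen block, and its parent is $s$ or is in a chosen block}
\STATE Choose a good block with top $v$;
\ENDWHILE
\WHILE{the parent of the top of a chosen block $Z'$ lies in a chosen block $Z$ with $q(Z)<q(Z')$}
\STATE Replace $Z$ and $Z'$ by $Z\cup Z'$;
\ENDWHILE
\STATE Draw $\xi$ uniformly from $[0,1]$;
\STATE Let $g$ be the union of the chosen blocks with $q(Z)\ge\xi$, and let $f$ join each node of $g$ to its parent;
\STATE Set $x_i=B_i-\sigma_i/q(Z)$ for each $i$ in such a block $Z$, and $x_i=0$ for $i\notin g$;
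\STATE \textbf{return} $(g,f,x)$
\end{algorithmic}
\end{algorithm}

\begin{example}\label{ex:star}
A hub $h$ is joined to $s$, $a$ and $b$ by edges of cost 4. The budgets are $B_h=2$ and $B_a=B_b=12$. The hub runs out of budget at time 1, and all three edges enter $F$ at time 3. Thus $(y_h,y_a,y_b)=(2,6,6)$, and the total of 14 exceeds the cost 12 of the tree. The blocks $\{h,a\}$ and $\{b\}$ are good, with $q=1$ and $q=3/4$. With probability $3/4$, all nodes are connected and pay $(2,6,4)$. Otherwise only $h$ and $a$ are connected and pay $(2,6)$. Both outcomes are balanced, and $a$ and $b$ each save 6 in expectation. The SCSM connects nobody here, however large $B_a$ and $B_b$ are.
\end{example}

\subsection{Properties of LBM}

\begin{lemma}\label{lem:mono}
If $G\preceq H$, then $\sigma_i(G)\le\sigma_i(H)$ for all $i\in V$.
\end{lemma}
\begin{proof}
Let both runs continue after their last active cluster disappears, which does not change $r$. Primes refer to $H$. We show that $d'\ge d$ and $r'\ge r$ at all times, by induction over the finitely many intervals on which neither run has a merger or a new dead cluster.

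Suppose that the inequalities hold at the start of an interval. Each edge $(i,j)\in F$ has $d_i'+d_j'\ge d_i+d_j\ge c_{(i,j)}\ge c'_{(i,j)}$, so its endpoints share a cluster in $H$. Thus each cluster $K$ of $G$ lies in a cluster $K'$ of $H$. If $K$ contains $s$ or has remaining budget, then so does $K'$. Hence every node that grows in $G$ grows in $H$, and $d'\ge d$ persists.

The inequality $r_i'\ge r_i$ clearly persists if $r_i=0$ or if $i$ does not spend in $H$. Otherwise the clusters $K\subseteq K'$ of $i$ are both active, and $r'(K')\ge r(K)$. After a time $\tau$, the value $r_i'$ has been multiplied by $1-2\tau/r'(K')$, which is at least the factor $1-2\tau/r(K)$ applied to $r_i$.
\end{proof}

\begin{lemma}\label{lem:two}
Every outcome $(g,f,x)$ satisfies $y(g)\le2c(f)$. In particular, $y(V)\le2\,\mathrm{OPT}(G)$.
\end{lemma}
\begin{proof}
An active cluster that meets $g$ does not contain $s$, so some edge of $f$ leaves it. Hence $g$ spends at rate at most $2\sum_{e\in f}\lambda_e(t)$. Integrating and using~\eqref{eq:load} gives the first claim. Since $y_i\le B_i$, we get $y(V)\le2c(f)+B(V\setminus g)$, which gives the second.
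\end{proof}

The next lemma is the key step. A good block must be rich enough to pay for its edges, so that $q\le1$. It must also not be too rich, since it would then be built too rarely to deliver the target savings to its members and descendants.

\begin{lemma}\label{lem:block}
If $\rho_v>0$, then a good block with top $v$ exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $p$ be the parent of $v$, and choose $j\in D_v$ with $\sigma_j/B_j=\rho_v$. Call a cluster \emph{inner} if it meets $D_v$ and does not contain $p$. An inner cluster lies within $D_v$. For $w\in D_v\cup\{p\}$, let $t_w$ be the first time at which $w$ and $j$ share a cluster. Since $r_j$ stays positive, the cluster of $j$ is inner and active at every time before $t_p$.

For $w\in D_v$, write $y_w=y_w^-+y_w^+$, where the \emph{early} part $y_w^-$ is spent before $t_w$ and the \emph{late} part $y_w^+$ is spent afterwards. From time $t_w$ to the end, $r_w$ and $r_j$ are multiplied by the same factor $\sigma_j/r_j(t_w)\ge\rho_v$. Therefore $\sigma_w\ge\rho_v(B_w-y_w^-)$.

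It suffices to find a block $Z$ with top $v$ that contains $j$ and satisfies
\begin{equation}\label{eq:sandwich}
y^-(Z)\le C(Z)\le y(Z).
\end{equation}
Indeed, such a block is good because
$$0<\sigma(Z)\le W(Z)\le B(Z)-y^-(Z)\le\sigma(Z)/\rho_v .$$
We find a small block satisfying the left inequality of~\eqref{eq:sandwich}, a large block satisfying the right one, and then a block between them satisfying both. All blocks below have top $v$.

\emph{Step 1: the small block.} Let $P$ be the set of nodes on the tree path from $v$ to $j$. We claim that $y^-(P)\le C(P)$.

The edges counted in $C(P)$ form the path from $p$ to $j$. At a time $t<t_p$, the clusters split this path into at least two segments. The first contains $p$ and the last contains $j$. Let $a$ be the number of active clusters strictly between these two. Let $b=1$ if the cluster of $p$ is active, and $b=0$ otherwise. There is no early spending in the cluster of $j$, so $P$ spends early at rate at most $2a+2b$. The cluster of $j$ is growing, so the total load on the path is at least $2a+b+1\ge2a+2b$. From time $t_p$ on, all of $P$ is in the cluster of $j$ and spends nothing early. Integrating and using~\eqref{eq:load} proves the claim.

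\emph{Step 2: the large block.} Call a block $Z$ \emph{closed} if, for every time $t$ and every inner cluster $K$ at time $t$ that meets $Z$, it contains all $w\in K$ with $r_w(t)>0$. Let $A$ be the cluster of $j$ at time $t_p$. Then $A\cap D_v$ is a block. It is closed, because an inner cluster that meets $A$ misses $p\in A$ and is therefore contained in $A$. Intersections of closed blocks are closed blocks, so there is a smallest closed block $Z_0$ containing $j$. We have $P\subseteq Z_0\subseteq A$, and hence
\begin{equation}\label{eq:time}
t_w\le t_p\quad\text{for all }w\in Z_0.
\end{equation}

We claim that $C(Z_0)\le y(Z_0)$, by the degree argument of~\cite{GW}. Fix a time $t$. In the subtree of $F$ on $Z_0\cup\{p\}$, contract the part lying in each cluster to one vertex. The result is a tree whose vertices are the cluster of $p$, some number $a$ of active inner clusters and some number $b$ of dead inner clusters.

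No dead inner cluster $K$ is a leaf of this tree. Otherwise $Z_0\setminus K$ would be a smaller block containing $j$, and it would still be closed. To see the latter, note that the nodes of $K$ have no remaining budget from time $t$ on, and that any earlier cluster meeting $Z_0\setminus K$ is disjoint from $K$.

The contracted tree has $a+b$ edges, and its $b$ dead inner vertices each have degree at least 2. So the total load on the edges counted in $C(Z_0)$ is at most $2(a+b)-2b=2a$. Since $Z_0$ is closed, it spends at rate at least $2a$. Integrating and using the equality in~\eqref{eq:load} proves the claim.

\emph{Step 3: interpolation.} Delete the nodes of $Z_0\setminus P$ one at a time in non-increasing order of $t_w$, taking deeper nodes first in a tie. If $w\notin P$ and $w'$ is a descendant of $w$, then the tree path from $w'$ to $j$ passes through $w$, so $t_{w'}\ge t_w$. Hence every set in this sequence is a block containing $P$. Let $Z$ be the first one with $y^-(Z)\le C(Z)$. It exists by Step 1. If $Z=Z_0$, then Step 2 gives~\eqref{eq:sandwich}.

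Otherwise, let $w$ be the node deleted just before $Z$ was reached. A node spends at rate at most 2, so
$$C(Z)\le C(Z\cup\{w\})<y^-(Z)+y_w^-\le y^-(Z)+2t_w .$$
By~\eqref{eq:time}, the cluster of $j$ is inner and active throughout $[0,t_w)$, so it spends exactly $2t_w$ in this period. Consider a node $w'$ that spends in this cluster at a time $t<t_w$. It belongs to $Z_0$ because $Z_0$ is closed. It has $t_{w'}\le t<t_w$, so it has not been deleted and this spending is late. Thus $y^+(Z)\ge2t_w$. It follows that $C(Z)\le y^-(Z)+y^+(Z)=y(Z)$, which proves~\eqref{eq:sandwich}.

There are $O(n)$ distinct clusters. We obtain $Z_0$ from $P$ by repeatedly adding the nodes required by closedness, together with their paths to $v$. Step 3 then examines at most $n$ blocks.
\end{proof}

\begin{theorem}\label{thm:main}
The lottery-based mechanism is admissible, satisfies solidarity and has ratio 2. In particular, it is truthful, cost monotonic and collusion-proof in expectation. For rational inputs, its lottery can be computed in polynomial time.
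\end{theorem}
\begin{proof}
By Lemma~\ref{lem:block}, the first loop of Algorithm~\ref{alg:lbm} produces disjoint good blocks that cover every node with $\sigma_i>0$. In the second loop, $Z\cup Z'$ is a block with the same top as $Z$. Both $\sigma$ and $W$ are additive, so $q(Z)\le q(Z\cup Z')\le q(Z')$, and $Z\cup Z'$ is good. After this loop, $q$ does not increase along any path leading away from $s$. Hence $\langle g\cup\{s\},f\rangle$ is a tree for every $\xi$.

Consider a selected block $Z$. For $i\in Z$ we have $\sigma_i/B_i\le q(Z)$, so $0\le x_i\le B_i$. Moreover,
$$x(Z)=B(Z)-\sigma(Z)/q(Z)=B(Z)-W(Z)=C(Z).$$
Summing over the selected blocks gives $x(V)=c(f)$. So the mechanism is admissible.

A node $i$ in a block $Z$ is connected with probability $q(Z)$, and it then saves $\sigma_i/q(Z)$. All other nodes have $\sigma_i=0$. Discarding the nodes outside the component of $s$ does not change $\sigma$. Thus $U_i(G)=\sigma_i(G)$ for all $i$. Solidarity now follows from Lemma~\ref{lem:mono}. By~\eqref{eq:sc}, the expected social cost is $y(V)$, so the ratio follows from Lemma~\ref{lem:two}.

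Algorithm~\ref{alg:grow} has $O(n)$ iterations, since there are at most $n$ mergers and each cluster dies at most once. Each iteration at most doubles the common denominator of the radii and the cluster totals $r(K)$. Each $r_i$ is $B_i$ times $O(n)$ ratios of such totals. So all numbers have polynomial length. Both loops of Algorithm~\ref{alg:lbm} run at most $n$ times, and the lottery has at most $n+1$ outcomes.
\end{proof}

Next we show that the ratio cannot be improved and that the lottery cannot be avoided. The proof makes no assumption on running time.

\begin{theorem}\label{thm:lower}
If an admissible and pairwise collusion-proof mechanism has ratio $\alpha<\infty$, then $\alpha\ge2$ and the mechanism is not deterministic.
\end{theorem}
\begin{proof}
Let $G$ consist of a hub $h$ with budget $\varepsilon$ and $k\ge2$ leaves with budget $\beta\ge2$. The hub is joined to $s$ and to each leaf by an edge of cost 1. Fix a leaf $i$, and let $A$ be the set of the other leaves. Obtain $H$ from $G$ by adding a node $z$ with budget $\varepsilon$ and edges of cost 0 to $s$ and to all of $A$.

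Suppose that $h$ cuts all its edges in $H$. The component of $s$ then has optimum 0. Since $\alpha$ is finite, every $a\in A$ is connected for free. Collusion-proofness for $\{h,a\}$ gives $U_a(H)\ge\beta-\varepsilon$.

In $H$, connecting $i$ costs at least 2, and leaving it out loses $\beta\ge2$. So the total savings are at most $k\beta+2\varepsilon-2$. Subtracting the savings of $A$ gives $U_i(H)\le\beta-2+(k+1)\varepsilon$.

If $z$ cuts all its edges in $H$, the component of $s$ is $G$. Collusion-proofness for $\{z,i\}$ gives $U_i(G)\le U_i(H)+\varepsilon$. This holds for every leaf $i$. By~\eqref{eq:sc}, the expected social cost on $G$ is therefore at least
\begin{equation}\label{eq:lb}
k\bigl(2-(k+2)\varepsilon\bigr).
\end{equation}
Since $\mathrm{OPT}(G)\le k+1$, letting $\varepsilon\to0$ and then $k\to\infty$ gives $\alpha\ge2$.

Now suppose that the mechanism is deterministic. Take $k=2$, $\varepsilon<1/8$ and $\beta>3\alpha$. The social cost on $G$ is at most $3\alpha<\beta$, so both leaves are connected and the social cost is exactly 3. This contradicts~\eqref{eq:lb}.
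\end{proof}

\section{Cost Sharing without Lotteries}
By Theorem~\ref{thm:lower}, no deterministic collusion-proof mechanism has a constant ratio. We therefore compare such mechanisms instance by instance. We keep the principle behind the selection function of~\cite{ZZZG}, which is that a node able to pay for an edge to the network is not turned away.

\begin{definition}
A deterministic mechanism is \textbf{inclusive} if $j\in g$ whenever $j\in V$ has an edge $(i,j)$ with $i\in g\cup\{s\}$ and $c_{(i,j)}<B_j$.
\end{definition}

The following condition will mark the limit on how far nodes can pool their budgets. We say that an edge set \emph{joins $R$ to $X$} if it contains a path from each node of $R$ to some node of $X$.

\begin{definition}
A set $S\subseteq V$ is \textbf{self-supporting} if, for every $R\subseteq S$, some edge set of $G[S]$ of cost at most $B(R)$ joins $R$ to $(S\setminus R)\cup\{s\}$.
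\end{definition}

\begin{algorithm}[htb]
\caption{Self-supporting Mechanism (SSM)}\label{alg:ssm}
\textbf{Input}: An instance $G$\\
\textbf{Output}: An outcome $(g,f,x)$
\begin{algorithmic}[1]
\STATE Set $S=V$;
\WHILE{Algorithm~\ref{alg:grow} on $G[S]$ has a dead cluster at some time}
\STATE Let $K$ be a dead cluster at the earliest such time, and set $S=S\setminus K$;
\ENDWHILE
\STATE Set $M=S$, and take $F$ and $y$ from the run on $G[M]$;
\STATE \textbf{return} $g=M$, $f=F$, and $x_i=y_i$ for $i\in M$
\end{algorithmic}
\end{algorithm}

\begin{example}
Take the path $s,a,b$ with $c_{(s,a)}=10$, $c_{(a,b)}=2$ and $B_a=B_b=8$. The SCSM connects nobody. In Algorithm~\ref{alg:grow}, nodes $a$ and $b$ merge at time 1 and reach $s$ at time 5. So the SSM connects both and charges each of them 6. In Example~\ref{ex:star}, the hub cannot afford any of its edges, and the SSM connects nobody.
\end{example}

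\subsection{Properties of SSM}

\begin{lemma}\label{lem:peel}
Algorithm~\ref{alg:ssm} has the following properties.
\begin{enumerate}
\item[(a)] If $K$ is removed from $S$, then there is $\delta>0$ such that, for every nonempty $R\subseteq K$, every edge set of $G[S]$ joining $R$ to $(S\setminus K)\cup\{s\}$ costs at least $B(R)+\delta$.
\item[(b)] The set $M$ is self-supporting and contains every self-supporting set. Moreover, $y(M)=c(F)$.
\item[(c)] Every outcome with $g\subseteq M$ has $B(g)-c(f)\le B(M)-c(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Until a dead cluster appears, all clusters grow. So every edge between two clusters has load 2, and every radius equals the current time.

(a) Let $t_0$ be the time at which $K$ is found dead. Every edge leaving $K$ costs more than $2t_0$. Choose $\delta>0$ such that each of them costs at least $2t_0+\delta$. Let $J$ join $R$ to $(S\setminus K)\cup\{s\}$. At a time $t<t_0$, suppose that $a$ clusters meet $R$. They all lie in $K$ and are all joined to the outside of $K$, so $J$ has at least $a$ edges between different clusters. The load on $J$ is thus at least $2a$, while $R$ spends at rate at most $2a$. By time $t_0$, the set $R$ has spent $B(R)$, so the accumulated load on $J$ is at least $B(R)$. No edge costs less than its accumulated load, and $J$ contains an edge leaving $K$, which costs at least $\delta$ more.

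(b) The run on $G[M]$ has no dead cluster. It is therefore Kruskal's algorithm, and $F$ is a minimum spanning tree of $G[M]$. For $R\subseteq M$, let $J_R$ consist of the edges of $F$ that merged two clusters of which at least one was contained in $R$. By induction over the mergers, each cluster contained in $R$ is connected by $J_R$, and in every other cluster $J_R$ joins the nodes of $R$ to nodes outside $R$. So $J_R$ joins $R$ to $(M\setminus R)\cup\{s\}$.

Adding an edge of $J_R$ lowers the number of clusters contained in $R$ by one. Other mergers leave this number unchanged, and it ends at zero. At every time it therefore equals the number of edges of $J_R$ not yet added. Each such edge has load 2, and each such cluster spends at rate 2. By~\eqref{eq:load},
\begin{equation}\label{eq:JR}
c(J_R)\le y(R)\le B(R).
\end{equation}
So $M$ is self-supporting. For $R=M$ we have $J_R=F$ and all spending is counted, so $c(F)=y(M)$.

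Let $S'$ be self-supporting, and suppose that $S'\subseteq S$ when $K$ is removed from $S$. If $R=S'\cap K$ were nonempty, it would contradict (a). Hence $S'$ survives every removal, and $S'\subseteq M$.

(c) The edges $f\cup J_{M\setminus g}$ connect $M\cup\{s\}$. Since $F$ is a minimum spanning tree, \eqref{eq:JR} gives $c(F)\le c(f)+B(M\setminus g)$.
\end{proof}

\begin{theorem}\label{thm:ssm}
The self-supporting mechanism is admissible and inclusive, satisfies solidarity, and runs in polynomial time on rational inputs. On every instance, it connects all nodes that the SCSM connects and has at least the same total savings.
\end{theorem}
\begin{proof}
Admissibility follows from $0\le y_i\le B_i$ and Lemma~\ref{lem:peel}(b). The mechanism makes at most $n+1$ runs of Algorithm~\ref{alg:grow}.

Let $G\preceq H$, and let $M_G$ and $M_H$ be the selected sets. The set $M_G$ is self-supporting in $H$, so $M_G\subseteq M_H$. Add the nodes of $M_H\setminus M_G$ to $G[M_G]$ as isolated nodes, which leaves $\sigma$ unchanged on $M_G$. Applying Lemma~\ref{lem:mono} to this instance and $H[M_H]$ shows that no node of $M_G$ loses savings. The other nodes save nothing in $G$. This proves solidarity.

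Suppose that $j\notin M$ has an edge of cost at most $B_j$ to $M\cup\{s\}$. For $R\subseteq M\cup\{j\}$, take $J_{R\cap M}$ and add this edge if $j\in R$. These edge sets show that $M\cup\{j\}$ is self-supporting, contrary to Lemma~\ref{lem:peel}(b). So the mechanism is inclusive. The SCSM builds its set from $s$ by repeatedly adding a node whose budget covers an edge to the current set. Hence that set lies in $M$, and Lemma~\ref{lem:peel}(c) compares the savings.
\end{proof}

Applying Lemma~\ref{lem:mono} to $G[M]$ and $G$ in the same way shows that every node saves at least as much in expectation under the LBM as under the SSM.

We now prove that the SSM is optimal. The idea is to attach many new leaves to a node that needs a subsidy. If that node is connected, collusion-proofness forces every one of these leaves to contribute a fixed amount to the subsidy, and the mechanism collects too much.

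\begin{theorem}\label{thm:opt}
Consider any deterministic mechanism that is admissible, inclusive and collusion-proof. On every instance $G$, it gives zero savings to each node outside $M$, and its total savings are at most $B(M)-c(F)$, the total savings of the SSM.
\end{theorem}
\begin{proof}
Let $K_1,\dots,K_m$ be the sets removed by Algorithm~\ref{alg:ssm}, in order. Put $X_a=K_1\cup\dots\cup K_a$ and $X_0=\emptyset$. Choose one $\delta>0$ for which Lemma~\ref{lem:peel}(a) holds for all these sets, and let $L=B(V)+\delta$. Choose positive integers $N_m,\dots,N_1$, in this order, such that
\begin{equation}\label{eq:N}
N_a\,\delta/2>c(E)+L\sum_{b>a}N_b|K_b| .
\end{equation}
Obtain $G^+$ from $G$ by attaching $N_a$ new leaves, called \emph{pendants}, to each node of $K_a$, for every $a$. Each pendant has budget $L+\delta$, and its edge costs $L$.

A \emph{shortcut} is a new node with budget $\delta/2$ and edges of cost 0 to $s$ and to some existing nodes. Let $\mathcal I_a$ be the family of instances obtained from $G^+$ by successively adding zero or more shortcuts, none of them adjacent to a node of $X_a$ or to a pendant of $X_a$. Note that $\mathcal I_a\subseteq\mathcal I_{a-1}$.

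We prove by induction on $a$ that \emph{the mechanism connects no node of $X_a$ on any instance in $\mathcal I_a$}. It then connects no pendant of $X_a$ either. The case $a=0$ is trivial. Assume the claim for $a-1$, and suppose that a node of $K_a$ is connected on some $I\in\mathcal I_a$.

Let $p$ be any pendant of $K_a$ that is connected on $I$. We first show that $p$ pays at least $L+\delta/2$. Let $A$ consist of all non-source nodes of $I$ other than $p$, the nodes of $X_a$ and the pendants of $X_{a-1}$. Obtain $H$ from $I$ by adding a shortcut $z$ adjacent to all of $A$. Then $H\in\mathcal I_{a-1}$. By induction, the nodes connected on $H$ lie in $A\cup\{z,p\}\cup K_a$. Let $R$ be the set of those in $K_a$.

The total savings on $H$ are at most $B(A)+B_z$. This is clear if $R=\emptyset$, since $p$ is then unconnected. If $R\ne\emptyset$, the selected edges other than the edge of $p$ cost at least $B(R)+\delta$, as two cases show.
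\begin{itemize}
\item One of these edges is a pendant edge. It alone costs $L\ge B(R)+\delta$.
\item None of them is a pendant edge. From each node of $R$, follow a selected path towards $s$ until it first leaves $K_a$. No shortcut is adjacent to $K_a$, and $X_{a-1}$ is unconnected, so these paths lie in $G[V\setminus X_{a-1}]$. Lemma~\ref{lem:peel}(a) gives the bound.
\end{itemize}
The node $p$ and its edge add at most $\delta$ to the savings, so the total is indeed at most $B(A)+B_z$.

The coalition of all non-source nodes of $H$ other than $p$ can cut every edge not adjacent to $z$. By inclusiveness, $A\cup\{z\}$ is then connected at cost 0, and the coalition saves $B(A)+B_z$. By collusion-proofness, it saves at least this much on $H$. Hence $U_p(H)=0$. The coalition $\{z,p\}$ can turn $H$ into $I$ by isolating $z$. Therefore $U_p(I)\le U_p(H)+U_z(H)\le\delta/2$, which means that $p$ pays at least $L+\delta/2$ on $I$.

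Let $N$ be the number of pendants of $K_a$ connected on $I$. By inclusiveness, $N\ge N_a$. By positiveness, the shares on $I$ add up to at least $N(L+\delta/2)$. No pendant of $X_{a-1}$ is connected, so the selected edges cost at most
$$NL+c(E)+L\sum_{b>a}N_b|K_b| .$$
By~\eqref{eq:N}, this contradicts budget balance. The induction is complete.

Since $G^+\in\mathcal I_m$, the mechanism connects only nodes of $M$ on $G^+$. So on $G^+$ the coalition $X_m=V\setminus M$ saves nothing, and by Lemma~\ref{lem:peel}(c) the coalition $V$ saves at most $B(M)-c(F)$. Each of these coalitions can turn $G^+$ into $G$ by cutting all pendant edges. By collusion-proofness, both bounds also hold on $G$.
\end{proof}

\section{Conclusions}
We determined the efficiency that admissible mechanisms can reach when nodes with public budgets cut edges in coalitions. With lotteries, and with incentives measured by expected savings, the best ratio is exactly 2 and is attained in polynomial time. Without lotteries, no constant ratio is possible, and the best inclusive mechanism connects the largest self-supporting set. These results describe the limits of collusion-proof mechanisms, but they do not list all their payment rules. We also leave open whether a deterministic polynomial-time admissible mechanism can have a constant ratio when only single nodes deviate.

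\end{document}
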